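\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linktocpage]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bN}{\mathbf{N}}

\title[Normal approximation of Gaussian networks: an elementary proof]{An elementary proof of the normal approximation of random Gaussian neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Apollonio, De Canditiis, Franzina, Stolfi and Torrisi bounded the convex and the $1$-Wasserstein distances between the output of a deep random Gaussian neural network and its infinite-width limit. Their constants are explicit, the widths are arbitrary and the activation function may be discontinuous. We give a self-contained proof of this result in about one page. It applies Minkowski's inequality at each hidden layer and compares two Gaussian densities pointwise at the output. The hypotheses are unchanged, the constants are smaller, and the bound on the convex distance is obtained for the total variation distance.
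\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Neural networks (NNs) with independent Gaussian biases and weights serve as Bayesian priors and as starting points for training. When the hidden layers are wide, the output of such a network is nearly Gaussian. This was found by Neal \cite{Neal} for one hidden layer and was later extended to any depth, see \cite{H,LBN,MHR}.

The first rate of convergence for deep NNs is due to Basteri and Trevisan \cite{BT}, who treated Lipschitz activation functions in the $2$-Wasserstein distance. Apollonio, De Canditiis, Franzina, Stolfi and Torrisi \cite{ADFST} then obtained explicit bounds of the same order in the convex and the $1$-Wasserstein distances, for a larger class of activation functions. Under other hypotheses, and with less explicit constants, faster rates are proved in \cite{CP,FHMNP,NO,T}.

Our subject is the main result of \cite{ADFST}, restated below as Theorem \ref{thm:source}. Its original proof has two parts. The first controls the collective observables, i.e., the mean squared activations of the layers, by expanding their variances into covariances and solving two coupled recursions. The second passes to the output through the multivariate Stein equation. For the convex distance it also needs a smoothing lemma, a Hessian estimate for the Stein solution (both from \cite{SY}), and a bootstrap which removes a logarithm.

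We show that all of this can be avoided. Each layer is a standard Gaussian vector multiplied by an independent positive scalar. We keep the vector and replace the scalar by its limiting value. At a hidden layer the neurons then become independent, so no covariance appears and the error obeys a single one-step recursion (Theorem \ref{thm:key}). At the output, it remains to compare two dilations of one Gaussian vector, and the density of the wider one dominates a multiple of the other (Lemma \ref{le:scale}). The resulting bounds (Theorems \ref{thm:convex} and \ref{thm:wass}) imply those of \cite{ADFST} for all values of the parameters. No result from the cited papers enters their proofs.

The ingredients have precedents. The hypotheses, and the plan of working through the collective observables, are those of \cite{ADFST}. The representation of the layers by standard Gaussian vectors is well known, see e.g.\ \cite{MPT}. Splitting the error of a layer into an inherited part and a sampling part is the idea of \cite{BT}, as is the coupling which we use for the Wasserstein distance. Total variation bounds for Gaussian laws and their scale mixtures are classical, see \cite{DMR,FUS}. Our contribution is to make the splitting pathwise on the collective observable, where it needs no continuity of the activation function, and to notice that the crudest comparison of densities then finishes the proof.

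Section \ref{sec:prelim} defines the distances and proves the comparison lemma. Section \ref{sec:NN} describes the networks, states the theorem of \cite{ADFST} and discusses other approaches. Section \ref{sec:shallow} disposes of shallow NNs. Section \ref{sec:key} estimates the collective observables, Section \ref{sec:deep} treats deep NNs, and Section \ref{sec:loc} gives a numerical example. The proof of Theorem \ref{thm:source} consists of Lemma \ref{le:scale}, relation \eqref{eq:rep}, Theorem \ref{thm:key} and the two substitutions in Section \ref{sec:deep}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_d$ for the Euclidean norm of $\R^d$ and $\|Y\|_{L^2}:=(\E Y^2)^{1/2}$. The letter $Z$ always stands for a random variable with law $\mathcal N(0,1)$.

\subsection{Three distances between probability laws}

Let $\mathbf X$ and $\mathbf Y$ be random vectors in $\R^d$.

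\begin{Definition}
The total variation distance $d_{TV}(\mathbf X,\mathbf Y)$ is the supremum of $|\PP(\mathbf X\in B)-\PP(\mathbf Y\in B)|$ over the Borel sets $B\subseteq\R^d$. Restricting the supremum to convex $B$ gives the convex distance $d_c(\mathbf X,\mathbf Y)$. In particular, $d_c\le d_{TV}$.
\end{Definition}

\begin{Definition}
The $1$-Wasserstein distance $d_{W_1}(\mathbf X,\mathbf Y)$ is the infimum of $\E\|\mathbf X'-\mathbf Y'\|_d$ over the couplings $(\mathbf X',\mathbf Y')$ of $\mathbf X$ and $\mathbf Y$.
\end{Definition}

\subsection{Gaussian vectors with a random scale}

\begin{Lemma}\label{le:scale}
Let $\bN$ be a standard Gaussian vector in $\R^d$, let $V>0$ be a random variable independent of $\bN$, and let $v>0$ be a constant. Then:
\begin{align*}
(i)&\qquad d_{TV}(\sqrt V\,\bN,\sqrt v\,\bN)\le\frac dv\,\E|V-v|,\\
(ii)&\qquad d_{W_1}(\sqrt V\,\bN,\sqrt v\,\bN)\le\frac{\E\|\bN\|_d}{\sqrt v}\,\E|V-v|.
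\end{align*}
\end{Lemma}

\begin{proof}
\emph{Part $(i)$.} Let $\gamma_a$ be the law of $\sqrt a\,\bN$, with density $(2\pi a)^{-d/2}\exp(-\|\mathbf y\|_d^2/(2a))$. The exponential factor is nondecreasing in $a$. So, for $0<a\le b$,
\[
\gamma_b\ge(a/b)^{d/2}\gamma_a\ge(a/b)^d\gamma_a .
\]
For every Borel set $B$, this and Bernoulli's inequality give
\[
\gamma_a(B)-\gamma_b(B)\le 1-(a/b)^d\le d\,(b-a)/b .
\]
Replacing $B$ by its complement changes the sign of the left-hand side. Hence $|\gamma_a(B)-\gamma_b(B)|\le d\,|a-b|/\max\{a,b\}$ for all $a,b>0$, and in particular $|\gamma_V(B)-\gamma_v(B)|\le d\,|V-v|/v$. Now take expectations, noting that $\E\gamma_V(B)=\PP(\sqrt V\,\bN\in B)$ by independence.

\emph{Part $(ii)$.} The pair $(\sqrt V\,\bN,\sqrt v\,\bN)$ is itself a coupling. Its cost is $\E\|\bN\|_d\,\E|\sqrt V-\sqrt v|$, and $|\sqrt V-\sqrt v|=|V-v|/(\sqrt V+\sqrt v)\le|V-v|/\sqrt v$.
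\end{proof}

\section{Random neural networks}\label{sec:NN}

Fix positive integers $L,n_0,\dots,n_{L+1}$, constants $C_b,C_W>0$, a measurable activation function $\sigma:\R\to\R$ and an input $\mathbf x\in\R^{n_0}$. The layers $\bz^{(\ell)}=(z_1^{(\ell)},\dots,z_{n_\ell}^{(\ell)})$ of a random Gaussian NN are
\[
z_i^{(1)}=b_i^{(1)}+\sum_{j=1}^{n_0}W_{ij}^{(1)}x_j,\qquad
z_i^{(\ell)}=b_i^{(\ell)}+\sum_{j=1}^{n_{\ell-1}}W_{ij}^{(\ell)}\sigma(z_j^{(\ell-1)}),\quad \ell=2,\dots,L+1,
\]
where all the $b_i^{(\ell)}\sim\mathcal N(0,C_b)$ and $W_{ij}^{(\ell)}\sim\mathcal N(0,C_W/n_{\ell-1})$ are independent. The output is $\bz^{(L+1)}$. The NN is called shallow if $L=1$.

The collective observables and their limiting values start from $\cO_{\mathbf n}^{(0)}=\cO^{(0)}:=\|\mathbf x\|_{n_0}^2/n_0$ and continue with
\[
\cO_{\mathbf n}^{(\ell)}:=\frac1{n_\ell}\sum_{j=1}^{n_\ell}\sigma(z_j^{(\ell)})^2,\qquad
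\cO^{(\ell)}:=\E\,\sigma\Big(Z\sqrt{C_b+C_W\cO^{(\ell-1)}}\Big)^2,\qquad \ell=1,\dots,L.
\]
The hypotheses of each theorem below make the $\cO^{(\ell)}$ finite. For $\ell=0,\dots,L$ we abbreviate
\[
V_\ell:=C_b+C_W\cO_{\mathbf n}^{(\ell)},\qquad v_\ell:=C_b+C_W\cO^{(\ell)},\qquad \Delta_\ell:=\cO_{\mathbf n}^{(\ell)}-\cO^{(\ell)},
\]
so that $V_\ell-v_\ell=C_W\Delta_\ell$ and $\Delta_0=0$. The infinite-width limit of the output is the centered Gaussian vector $\bz$ with covariance matrix $v_L\mathrm{Id}_{n_{L+1}}$.

Let $\cF_\ell$ be the $\sigma$-field generated by the biases and weights of the first $\ell$ layers, with $\cF_0$ trivial. Given $\cF_{\ell-1}$, the coordinates of $\bz^{(\ell)}$ are linear combinations of disjoint sets of independent centered Gaussian variables, and each has variance $V_{\ell-1}\ge C_b>0$. The conditional law of $\bN^{(\ell)}:=\bz^{(\ell)}/\sqrt{V_{\ell-1}}$ is therefore standard Gaussian. Thus, for $\ell=1,\dots,L+1$,
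\begin{equation}\label{eq:rep}
\bz^{(\ell)}=\sqrt{V_{\ell-1}}\,\bN^{(\ell)},\qquad\text{with $\bN^{(\ell)}$ standard Gaussian and independent of $\cF_{\ell-1}$.}
\end{equation}

\subsection{Related results}

We first state the result to be proved, which is Theorems 6.1 and 6.3 of \cite{ADFST}. All references to that paper are to its arXiv version. One misprinted index has been corrected, see Remark \ref{re:index}.

\begin{Theorem}[Apollonio, De Canditiis, Franzina, Stolfi, Torrisi]\label{thm:source}
Assume that:

\noindent$(i)$ There is a polynomial $P$ with non-negative coefficients, which may depend on $\sigma$, $C_b$ and $C_W$, such that for all $t\in\R$ and $a_1,a_2\ge0$
\[
\big|\sigma(t\sqrt{C_b+C_Wa_2})^2-\sigma(t\sqrt{C_b+C_Wa_1})^2\big|\le P(|t|)\,|a_2-a_1| .
\]
\noindent$(ii)$ $\E\,\sigma(\kappa Z)^4<\infty$ for all $\kappa\in\R$.

\noindent With the convention $0^0=1$, put
\[
\rho:=\|P(|Z|)\|_{L^2},\qquad c_k:=\sqrt{2\,\E\,\sigma(Z\sqrt{v_{k-1}})^4},\qquad
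R_\ell:=\sum_{k=1}^{\ell}(4\sqrt2\,\rho)^{\ell-k}\frac{c_k}{\sqrt{n_k}} .
\]
Then, for $i=1,2,3$,
\[
d_c(\bz^{(L+1)},\bz)\le C_iR_L\qquad\text{and}\qquad d_{W_1}(\bz^{(L+1)},\bz)\le K_iR_L,
\]
where $(u_1,u_2,u_3):=(v_L,\,C_b,\,C_W\cO^{(L)})$ and
\[
C_i:=C_W\Big(\frac{80}{u_i^{3/2}}+\frac{48}{u_i}+20\sqrt2\Big)n_{L+1}^{59/24},\qquad
K_i:=\frac{n_{L+1}C_W}{\sqrt{u_i}} .
\]
\end{Theorem}

The case $i=3$ is void if $u_3=0$. Since $u_1=u_2+u_3$, we have $C_1\le C_i$ and $K_1\le K_i$, so only $i=1$ needs a proof. The hypotheses cover all Lipschitz functions, and also the perceptron $\mathbf 1\{t\ge0\}$ and the function $\sqrt{\max\{t,0\}}$, see \cite[Remark 5.3]{ADFST}.

The argument closest to ours is that of \cite{BT}. Its induction runs on the $2$-Wasserstein distance between a whole layer and its limit, and this is why it needs $\sigma$ to be Lipschitz. Converting its conclusion to the convex distance by a general inequality gives only the square root of the desired rate, see \cite[Corollary 3.3]{ADFST}.

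For widths of order $n$, the rate $1/n$ was reached by Favaro, Hanin, Marinucci, Nourdin and Peccati \cite{FHMNP} in dimension one, using Stein's method, and by Trevisan \cite{T} in multivariate Wasserstein distances. Celli and Peccati \cite{CP} obtained it in multivariate total variation by interpolation and entropy inequalities, and Nica and Ortmann \cite{NO} added the next term of the expansion. The papers \cite{CP,FHMNP,NO} take the fluctuations of the conditional covariance from Hanin's cumulant estimates \cite{H2}. Non-Gaussian weights are studied in \cite{BR,C} by Stein's method, with explicit constants for Lipschitz $\sigma$ in \cite{C}, and in \cite{GKR} by Lindeberg's method. These works go beyond Theorem \ref{thm:source} in the rate, the number of inputs or the law of the weights, and we do not reprove them. As far as we know, none of them yields Theorem \ref{thm:source} with its hypotheses and constants.

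Our bounds are expressed through
\[
s_k:=\sqrt{\mathrm{Var}\big(\sigma(Z\sqrt{v_{k-1}})^2\big)}\qquad\text{and}\qquad
\varepsilon_\ell:=\sum_{k=1}^{\ell}\rho^{\ell-k}\frac{s_k}{\sqrt{n_k}} .
\]
Since $s_k\le c_k$, a termwise comparison shows that $\varepsilon_\ell\le R_\ell$.

\section{Normal approximation of shallow NNs with one output}\label{sec:shallow}

With one hidden layer a single moment condition is enough. This section is not used later.

\begin{Theorem}\label{thm:shallow}
Let $L=n_2=1$ and $\E\,\sigma(Z\sqrt{v_0})^4<\infty$. Then
\[
d_{TV}(\bz^{(2)},\bz)\le\frac{C_W}{v_1}\,\frac{s_1}{\sqrt{n_1}}\qquad\text{and}\qquad
d_{W_1}(\bz^{(2)},\bz)\le\sqrt{\frac2\pi}\,\frac{C_W}{\sqrt{v_1}}\,\frac{s_1}{\sqrt{n_1}} .
\]
\end{Theorem}

\begin{Remark}
This contains \cite[Theorem 4.1]{ADFST}. The first bound equals the one given there for the Kolmogorov distance, and is half the one given there for $d_{TV}$. The second bound is unchanged.
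\end{Remark}

\begin{proof}[Proof of Theorem \ref{thm:shallow}]
The variable $\Delta_1$ is the average of $n_1$ independent centered variables of variance $s_1^2$, so $\E|V_1-v_1|\le C_Ws_1/\sqrt{n_1}$. Apply \eqref{eq:rep} and Lemma \ref{le:scale}, with $d=1$ and $\E|Z|=\sqrt{2/\pi}$.
\end{proof}

\section{A one-step estimate for the collective observables}\label{sec:key}

\begin{Theorem}\label{thm:key}
Under Conditions $(i)$ and $(ii)$ of Theorem \ref{thm:source},
\[
\|\Delta_\ell\|_{L^2}\le\varepsilon_\ell,\qquad \ell=1,\dots,L.
\]
\end{Theorem}

\begin{Remark}
Theorem 5.1 of \cite{ADFST} is the same inequality with $R_\ell$ in place of $\varepsilon_\ell$. There, $\cO_{\mathbf n}^{(\ell)}$ is first compared with its expectation, which brings in the covariances between neurons. We compare it with an average of independent terms built from the same vector $\bN^{(\ell)}$.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{thm:key}]
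Fix $\ell$ and let $N_1,\dots,N_{n_\ell}$ be the coordinates of $\bN^{(\ell)}$. By \eqref{eq:rep},
\[
\Delta_\ell=\frac1{n_\ell}\sum_{j=1}^{n_\ell}\Big[\sigma(N_j\sqrt{V_{\ell-1}})^2-\sigma(N_j\sqrt{v_{\ell-1}})^2\Big]
+\frac1{n_\ell}\sum_{j=1}^{n_\ell}\Big[\sigma(N_j\sqrt{v_{\ell-1}})^2-\cO^{(\ell)}\Big].
\]
By Condition $(i)$, the $j$-th term of the first sum has modulus at most $P(|N_j|)\,|\Delta_{\ell-1}|$. These two factors are independent, because $\Delta_{\ell-1}$ is $\cF_{\ell-1}$-measurable, so their product has $L^2$-norm $\rho\,\|\Delta_{\ell-1}\|_{L^2}$. The terms of the second sum are independent and centered, with variance $s_\ell^2$, which is finite by Condition $(ii)$. Minkowski's inequality gives
\[
\|\Delta_\ell\|_{L^2}\le\rho\,\|\Delta_{\ell-1}\|_{L^2}+\frac{s_\ell}{\sqrt{n_\ell}} .
\]
Iterating from $\Delta_0=0$ proves the theorem.
\end{proof}

\section{Normal approximation of deep NNs}\label{sec:deep}

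The two theorems of this section together imply Theorem \ref{thm:source}.

\subsection{Normal approximation of deep NNs in the convex and the total variation distances}

\begin{Theorem}\label{thm:convex}
Under Conditions $(i)$ and $(ii)$ of Theorem \ref{thm:source},
\[
d_c(\bz^{(L+1)},\bz)\le d_{TV}(\bz^{(L+1)},\bz)\le\frac{n_{L+1}C_W}{v_L}\,\varepsilon_L\le C_1R_L .
\]
\end{Theorem}

\begin{Remark}\label{re:index}
In \cite[Theorem 6.1]{ADFST}, the constants $C_1$ and $C_3$ are printed with $\cO^{(L+1)}$, a quantity not defined there. The proof in that paper and its Table 4 both use $\cO^{(L)}$, as we do.

The index cannot be rescued by running the recursion one more step. Take $L=n_1=n_2=1$, $\sigma(t)=t$, $\mathbf x=\mathbf 0$, $C_W=M$ and $C_b=M^{-2}$. Then $C_W\cO^{(2)}=1+1/M$ and $c_1=\sqrt6\,M^{-2}$, so the bound would tend to $0$ as $M\to\infty$. However, $\bz^{(2)}/\sqrt{v_1}$ has the law of $Z'\sqrt{(1+MZ^2)/(1+M)}$, where $Z'$ is an independent copy of $Z$, and its limit $Z'|Z|$ is not Gaussian. Since $d_c$ is invariant under dilations, $d_c(\bz^{(2)},\bz)$ does not tend to $0$.
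\end{Remark}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
By \eqref{eq:rep}, Lemma \ref{le:scale} applies to the laws of $\bz^{(L+1)}$ and $\bz$, with $d=n_{L+1}$, $\bN=\bN^{(L+1)}$, $V=V_L$ and $v=v_L$. By Theorem \ref{thm:key},
\begin{equation}\label{eq:var}
\E|V_L-v_L|\le C_W\|\Delta_L\|_{L^2}\le C_W\varepsilon_L .
\end{equation}
Part $(i)$ of the lemma now gives the middle inequality. The last one holds because $n_{L+1}C_W/v_L\le48\,n_{L+1}^{59/24}C_W/v_L\le C_1$ and $\varepsilon_L\le R_L$.
\end{proof}

\subsection{Normal approximation of deep NNs in the $1$-Wasserstein distance}

\begin{Theorem}\label{thm:wass}
Under Conditions $(i)$ and $(ii)$ of Theorem \ref{thm:source},
\[
d_{W_1}(\bz^{(L+1)},\bz)\le\frac{\sqrt{n_{L+1}}\,C_W}{\sqrt{v_L}}\,\varepsilon_L\le K_1R_L .
\]
\end{Theorem}

\begin{proof}
Insert \eqref{eq:var} and $\E\|\bN\|_d\le\sqrt d$ into Lemma \ref{le:scale}$(ii)$, with $d$, $\bN$, $V$ and $v$ as in the previous proof. The last inequality holds because $\sqrt{n_{L+1}}\le n_{L+1}$ and $\varepsilon_L\le R_L$.
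\end{proof}

\section{Localizing the output}\label{sec:loc}

In \cite{ADFST} the bound on $d_c$ is used to estimate the probability that the output lies in a given convex set. Theorem \ref{thm:convex} does this for every Borel set $B$, and the smaller constants matter at realistic widths.

For example, the ReLU function $\sigma(t)=\max\{t,0\}$ satisfies $\sigma(t\sqrt a)^2=a\,\sigma(t)^2$ for $a>0$. We may therefore take $P(t)=C_Wt^2$, and
\[
\rho=\sqrt3\,C_W,\qquad v_\ell=C_b+\frac{C_W}2\,v_{\ell-1},\qquad s_\ell=\frac{\sqrt5}2\,v_{\ell-1}.
\]
Let $L=3$, $n_1=n_2=n_3=n$, $n_4=1$, $C_b=C_W=1$ and $\mathbf x=\mathbf 0$. Then $(v_0,v_1,v_2,v_3)=(1,\frac32,\frac74,\frac{15}8)$ and
\[
|\PP(\bz^{(4)}\in B)-\PP(\bz\in B)|\le\frac8{15}\cdot\frac{\sqrt5}2\Big(3+\frac{3\sqrt3}2+\frac74\Big)\frac1{\sqrt n}<\frac{4.4}{\sqrt n}.
\]
For $n=10^4$ the error is below $0.044$. The corresponding bound in \cite[Table 3]{ADFST} is $88.59$.

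\end{document}
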